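# Order-optimal worst-case mean delay in decentralized P2P file sharing with non-altruistic peers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file of $k$ chunks is shared by one seed and by peers who arrive empty, sample three random nodes at a time, and leave as soon as they finish. Local rules are known to make this system stable under Poisson arrivals. We give a decentralized protocol with a delay guarantee for every arrival sequence, including sequences chosen by an adversary who watches the network. If the system starts empty and at most $b$ peers arrive in any unit of time, the expected sojourn time, averaged over the peers, is $O(k+\log b)$. Up to an absolute constant, no protocol in this model has a better worst case, even with global information. Under Poisson arrivals the same protocol has stationary mean sojourn time $O(k)$, uniformly in the arrival rate. The protocol uses no coding and no knowledge of the load. Each peer stores one bit and one chunk index, and the seed stores an ordering of the chunks. We show that some memory at the seed is necessary for a local protocol to attain the optimal order.

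## I. Introduction

Peer-to-peer (P2P) file sharing is most useful when demand cannot be foreseen. A file is cut into chunks, and each peer passes on the chunks it has received, so a surge in demand brings its own upload capacity. That capacity helps only while every chunk stays available.

If peers are non-altruistic and leave on completion, one chunk may become rare. Hajek and Zhu [3] showed that this makes greedy chunk selection unstable once peers arrive faster than the seed can serve them. Stability returns if peers linger after completion [4], or if certain downloads are refused [1], [2], [5], [6]. In particular, Oğuz, Anantharam and Norros [1] proved that a rule based on three random samples is stable at every Poisson arrival rate. They left the mean sojourn time for further study.

Sojourn time bounds independent of the arrival rate were later proved, in closely related contact models, for mode suppression [7] and for its combination with rarest first [8]. These results assume Poisson arrivals and use the chunk frequencies of the whole network. The bound in [8] is a polynomial of degree six in the number $k$ of chunks.

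A separate line of work treats a single flash crowd of $N$ peers. Sanghavi, Hajek and Massoulié [9] deliver the file in time $O(k+\log N)$ by random contacts. Related gossip results, without and with coding, are in [10], [11]. There the population is fixed and everybody stays to the end. Flash crowds of non-altruistic peers were considered in [12], and rapidly changing arrival rates were examined by simulation in [5].

Neither theory covers a swarm in which crowds come and go. The main obstacle is easy to describe. Suppose that $n$ peers lack only the same chunk and that arrivals stop. Each peer who obtains the chunk leaves, so the seed must serve them all, and their mean wait is of order $n$ under any protocol. With Poisson arrivals, a stable protocol escapes from such states with the help of newcomers. With general arrivals there may be no newcomers, so the protocol must keep these states sufficiently rare.

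In this paper we give a protocol that does so, in the sampling model of [1]. The system starts empty. In the spirit of adversarial queueing theory [14], the arrival times may depend on its entire past. We prove the following.

- If at most $b$ peers arrive per unit time, the mean sojourn time is $O(k+\log b)$, whatever the total number of peers (Theorem IV.8). This is the best possible worst-case order (Theorem V.1).
- Under Poisson arrivals, the stationary mean sojourn time is $O(k)$ at every rate (Theorem V.2).
- No local protocol with a stateless seed attains the first bound (Theorem V.3). This includes the protocol of [1].

All constants are absolute. To our knowledge, the first result is the first delay guarantee under arbitrary arrivals for a random-contact swarm of non-altruistic peers.

The ingredients of the protocol have precedents. Choosing one's last chunk in advance was proposed in [12]; on its own, that rule is conjectured in [5] to be unstable for two chunks. Our exit test is a modification of the one in [1]. Giving each peer a chunk to promote resembles ADVOCATE in [9] and the coloring in [10]. A seed that avoids repeating itself appears in [13]. The main new elements are an exit test that makes the imbalance between two types of peers a martingale apart from the seed's contribution, and an analysis that charges waiting time to individual arrivals and departures.

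Section II gives the model and Section III the protocol. Section IV proves the main bound. Section V contains the lower bounds and the Poisson case.

## II. Problem definition

The file has $k\ge2$ chunks. A *node* is a peer or the seed, and its *profile* is the set of chunks it holds. We write $n$ for the number of peers and $S=n+1$ for the number of nodes. Our assumptions are as follows.

- One seed holds all chunks and never leaves. Initially there are no peers.
- A peer arrives with no chunks, follows the protocol, and leaves exactly when it has all $k$ chunks.
- Each peer *ticks* at Poisson rate 1. At a tick it draws three independent uniform samples from the $S$ nodes, itself included. It may then download one chunk from a sampled node, instantaneously.
- The arrival times are arbitrary stopping times. They may depend on the whole past, including private states, but not on future ticks, samples or coin tosses. Simultaneous transitions are processed one at a time.

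Only the last item generalizes the dynamics of [1]. Each node is sampled at rate at most 3, so its mean upload rate is bounded independently of the load. Unlike the rule in [1], ours keeps a small state at each node and lets the uploader use that state to choose the chunk.

An *$(N,b)$-sequence* consists of $N$ arrivals at almost surely finite times, with at most $b$ in any interval $[t,t+1)$. A flash crowd of $N$ simultaneous arrivals has $b=N$. If $T_u$ is the sojourn time of peer $u$, the *mean sojourn time* is

$$T=\frac1N\,E\sum_u T_u=\frac1N\,E\int_0^\infty n(t)\,dt .$$

We want one protocol, independent of $N$ and $b$, that keeps $T$ small for every such sequence.

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## III. Solution: Quorum protocol

On arrival, a peer tosses a fair coin to choose its *type* $i\in\{1,2\}$. It reserves chunk $i$ for its last download, and first collects
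$$K_i=\{1,\dots,k\}\setminus\{i\}.$$

**Definition III.1.** A peer of type $i$ is *ready* if its profile is $K_i$. For an unready peer of type $i$, a *match* is a chunk of $K_i$ that it lacks and that its first sample holds.

A peer may carry a *mark*, which is the index of one of its chunks. It arrives unmarked. The seed keeps the $k$ chunks in a list, initially in any order. At a tick, a peer acts as follows.

- If it is unready and its first sample is the seed, it receives the match that comes first in the list. The seed moves this chunk to the back of the list. The chunk becomes the peer's mark, replacing any earlier mark. We call this a *service*.
- If it is unready and its first sample is a peer $v$, it receives a match whenever there is one. If the mark of $v$ is a match, then with probability $1/2$ it receives that chunk. In all remaining cases it receives a uniformly random match. Marks are not copied.
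- If it is ready, it downloads its reserved chunk and leaves in two cases only. Either its first sample is the seed, or its samples form a *quorum*: all three are ready peers, one of its own type and two of the other type.

The list makes the seed release different chunks in succession, and the marks give each released chunk a reliable source. The quorum keeps ready peers in the system while they are scarce. It can be checked from profiles alone.

Let $n_i$ be the number of peers of type $i$ and $R_i$ the number of those that are ready. Put $\rho=\min(R_1,R_2)$. Peers of type $i$ leave at rate

$$\frac{3R_1^2R_2^2}{S^3}+\frac{R_i}{S}. \tag{1}$$

The first term is the same for both types, however unequal their numbers are.

The *drift* of a function of the state is its expected rate of change due to ticks. Arrivals will be accounted for separately. The rate (1) is at most $(3R_i^2+R_i)/S$, and a departure of type $i$ raises $1/(R_i+1)$ by $1/(R_i(R_i+1))$. No other transition raises it. Hence

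$$\text{the drift of }\frac1{R_i+1}\text{ is at most }\frac3S. \tag{2}$$

We also use the maximal inequality: a nonnegative supermartingale started at $x_0$ reaches the level $x$ with probability at most $x_0/x$.

## IV. Proof of the delay bound

Until Theorem IV.8, the number $N$ of arrivals may be random, with $EN<\infty$. An *event* is an arrival or a departure.

We first bound the cost of states dominated by ready peers of one type. We then show that, outside these states, a fixed fraction of the population changes quickly.

Let $D=n_1-n_2$. Call a state *lopsided* if $D(R_1-R_2)/S\ge n/5$, and *regular* otherwise.

**Lemma IV.1.**
$$E\int_0^\infty n\,dt\le 5EN+6E\int_0^\infty n\,\mathbf 1_{\rm regular}\,dt .$$

*Proof.* An arrival raises $D^2$ by 1 in conditional expectation, because its type is a fresh fair coin. A departure changes $D^2$ by $1-2D$ for type 1 and by $1+2D$ for type 2. The quorum terms in (1) cancel in the part that is linear in $D$. Stop at time $t$ or just after the $\ell$th arrival, whichever is first, and call this time $\tau$. Since there are at most $2N$ events,

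$$0\le ED(\tau)^2\le 2EN-2E\int_0^\tau\frac{D(R_1-R_2)}{S}\,ds .$$

The integrand is at least $n/5$ in lopsided states and at least $-n$ in all states. Therefore
$$E\int_0^\tau n\,\mathbf 1_{\rm lopsided}\,ds\le5EN+5E\int_0^\tau n\,\mathbf 1_{\rm regular}\,ds.$$
Add the regular part to both sides and let $t,\ell\to\infty$. ∎

To each event that leaves $\nu\ge1$ peers in the system we attach a *phase*. It runs from that event until the $\lceil\nu/100\rceil$th subsequent event. Different phases may overlap. Fewer than $\nu/100$ events occur strictly inside a phase, so a phase contains at most $2\nu k$ downloads.

For the next four lemmas, fix a phase and condition on the past at its start. Assume $\nu\ge\nu_0$, where $\nu_0$ is a sufficiently large absolute constant. Throughout the phase, $0.99\nu\le S\le1.02\nu$. Call a type *large* if it has at least $\nu/4$ peers at the start. Fix a large type, say type 1, and write $K=K_1$, $R=R_1$ and $\varepsilon=10^{-3}$.

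**Definition IV.2.** A set $A\subseteq K$ is a *club* at time $t$ if

- all but at most $\varepsilon\nu$ peers of type 1 have profile $A$, and
- at most $\varepsilon\nu$ nodes hold a chunk of $K\setminus A$.

Its *members* are the peers of type 1 with profile $A$. Time $t$ is *busy* if there is no club, *stalled* if there is a club $A\ne K$, and *complete* if $K$ is a club.

At least $0.24\nu$ peers of type 1 are present throughout the phase. Any two clubs in the phase therefore have a member in common. Since profiles only grow, the club is unique when it exists, and later clubs contain earlier ones.

Let $A=A(t)$ be the most recent club, with $A=\emptyset$ before the first. Then $A(t)$ is nondecreasing, and no stalled time follows a complete time. A club has at least $0.239\nu$ members, so at a stalled time

$$\text{each node is drawn as first sample by club members at rate at least }1/5. \tag{3}$$

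Let $B(t)$ and $Q(t)$ be the busy and stalled time accumulated in the phase up to $t$. Let $B$ and $Q$ be their totals.

**Lemma IV.3.** From any stopping time in the phase, the conditional expectation of the remaining busy time is at most $Ck$.

*Proof.* For a peer $u$ of type 1, let $x_u$ be the number of peers of type 1 whose profile differs from that of $u$. Let $y_u$ be the number of nodes holding a chunk of $K$ that $u$ lacks. Put $U=\sum_u y_u$. Unready peers of type 1 download at total rate $U/S$.

If two peers of type 1 have different profiles, one of them has a chunk of $K$ that the other lacks. Thus $\sum_u x_u\le2U$. At a busy time the profile of $u$ is not a club, so $x_u+y_u>\varepsilon\nu$ for every $u$. Hence $3U\ge0.24\varepsilon\nu^2$, and the download rate is at least $c\nu$. There are at most $2\nu k$ downloads in the phase. ∎

At stalled times little is downloaded, but the missing chunks hardly compete with each other and can multiply in parallel. For $j\in K\setminus A$, a *carrier* of $j$ is a peer of type 1 whose only chunk outside $A$ is $j$. Let $Z_j$ be the number of carriers, and set

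$$Y_j=1+Z_j+\frac Rk,\qquad f_j=\frac1{Y_j}.$$

Then $1/(2\nu)\le f_j\le1$. Call $j$ *supplied* if some peer has mark $j$, or if $R\ge|K\setminus A|$. Once $j\in A$, we set $f_j=0$ and regard $j$ as supplied. A supermartingale built from a reciprocal count is also used in [9].

**Lemma IV.4.** Started at any stopping time, and stopped when the phase ends or $j$ is not supplied, the process
$$f_j(t)\exp\big(Q(t)/100-3B(t)\big)$$
is a supermartingale.

*Proof.* When $A$ grows without acquiring $j$, every carrier of $j$ remains a carrier. So neither an arrival nor the growth of $A$ can increase $f_j$. It suffices to bound the drift with $A$ held fixed and $j\notin A$. In this case the time is busy or stalled.

Give a peer $u$ of type 1 the weight
$$w_u=\mathbf 1\{u\text{ is a carrier of }j\}+\tfrac1k\mathbf 1\{u\text{ is ready}\}\le\tfrac32 .$$
Then $Y_j=1+\sum_u w_u$, and a peer loses weight only at its own ticks. Since $Y_j-w_u\ge1$, a tick of $u$ raises $f_j$ by at most

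$$\frac{w_u}{Y_j(Y_j-w_u)}\le\frac52\cdot\frac{w_u}{Y_j^2}.$$

Summing over $u$ shows that the drift is always at most $3f_j$.

Now consider a stalled time. A peer can lose weight only if one of its samples holds a chunk of $K\setminus A$. Indeed, an unready carrier must download such a chunk, and a ready peer must sample the seed or a ready peer of type 1. This has probability at most $3\varepsilon\nu/S\le4\varepsilon$. The positive part of the drift is therefore at most $10\varepsilon f_j=f_j/100$.

A club member who downloads $j$ becomes a carrier. This happens with probability 1 if its first sample is a carrier. It happens with probability at least $1/(2|K\setminus A|)$ if that sample is a ready peer of type 1, and at least $1/2$ if that sample has mark $j$. Since $j$ is supplied, (3) shows that carriers are created at rate at least

$$\frac15\max\Big\{Z_j,\ \frac R{2k},\ \frac12\Big\}\ge\frac{Y_j}{25}.$$

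Each creation lowers $f_j$ by at least $1/(2Y_j^2)$. The drift at a stalled time is thus at most $f_j/100-f_j/50=-f_j/100$. ∎

Applying this lemma to one chunk at a time would lose a factor of $\log\nu$. The seed's list lets us treat $\log\nu$ chunks at once.

**Lemma IV.5.** From any stopping time in the phase, the conditional expectation of the remaining stalled time is at most $C(k+\log\nu)$.

*Proof.* Let $h=\lceil\log\nu\rceil$. We cover the remaining stalled times by successive *windows*. A window starts at the first stalled time not yet covered. It ends as soon as one of the following holds:

(a) the phase ends;

(b) $A=K$, or $A$ has gained at least $h$ chunks in the window;

(c) the window has accumulated $h$ units of busy time;

(d) the window has accumulated $600h$ units of stalled time.

A window lasts at most $601h$. It *fails* if it ends by (d) alone. We claim that a window fails with probability at most $1/2$, given the past at its start.

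Call a service *early* if it occurs before the window has accumulated $100h$ units of stalled time. Services occur at rate at most 1, so their expected number in the window is at most $601h$. Consider five exceptional outcomes, all within the window.

**E1.** The stalled time reaches $100h$ with fewer than $h$ services to club members at stalled times. By (3), this has probability at most $P(\mathrm{Poisson}(20h)<h)$.

**E2.** There are more than $\nu^{1/4}$ services. This has probability $O(h\nu^{-1/4})$.

**E3.** After being served, some peer ticks more than $\nu^{1/4}$ times or draws the seed as its first sample. Summing over services, this has probability $O(h^2\nu^{-1/4})$.

**E4.** From a state with $R<\nu^{1/3}+1$, a peer of type 1 leaves or a peer of type 2 leaves by quorum. By (1), such departures have rate at most $(6R^2+R)/S$. The probability is $O(h\nu^{-1/3})$.

**E5.** After a service of some $j\in K$, a further $500h$ units of stalled time pass, and all the while $j$ is supplied and outside $A$. Normalize the supermartingale of Lemma IV.4 to start from $f_j\le1$ at that service. In this outcome it reaches $e^{5h-3h}/(2\nu)\ge\nu/2$. Summing the maximal inequality over services gives probability $O(h/\nu)$.

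For large $\nu_0$ these probabilities add up to at most $1/2$, whatever $k$ is. Suppose that none of E1–E5 occurs and that the window fails. We derive a contradiction by showing that (b) holds.

Since E3 does not occur, a served peer keeps its mark while it is present, and can leave only by quorum. Since E5 does not occur, a chunk of $K$ that is served early and stays supplied belongs to $A$ at the end of the window. Let $M$ be the set $K\setminus A$ at the start of the window, and let $m=|M|$.

- *Suppose $m\le\nu^{1/3}$.* If a served peer leaves, then $R\ge\nu^{1/3}+1$ just before, because E4 does not occur. For the same reason, $R\ge\nu^{1/3}\ge m$ for the rest of the window. So a served chunk of $M$ stays supplied, first by its mark and then by the ready peers. Every chunk of $M$ that is served early therefore ends up in $A$.

  Let $j$ be among the first $\min(h,m)$ chunks of $M$ in the list at the start of the window. Suppose $j\notin A$ at the end. Then $j$ was not served early, although it was a match at every service to a club member. Each early service to a club member therefore delivered a chunk of $M$ that stood ahead of $j$, and moved it behind $j$. There were at least $h$ such services, since E1 does not occur. But fewer than $h$ chunks of $M$ stood ahead of $j$. Hence all these $\min(h,m)$ chunks enter $A$, and (b) holds.

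- *Suppose $m>\nu^{1/3}$.* As the window fails, $|K\setminus A|>\nu^{1/3}-h>\nu^{1/4}$ throughout it. A served club member then needs more than $\nu^{1/4}$ further ticks to leave. It therefore stays, and its chunk stays supplied.

  Since E2 does not occur, $K\setminus A$ always contains a chunk not yet served in the window. That chunk stands ahead of every chunk that has been served in the window. So the first $h$ services to club members deliver distinct chunks of $M$. These services are early, so all $h$ chunks enter $A$, and (b) holds.

This proves the claim. At most one window ends by (a), and at most $k/h+1$ end by (b). By Lemma IV.3, the expected number ending by (c) is at most $Ck/h$. By the claim, the expected number of windows is at most twice the expected number that do not fail, hence at most $C(k/h+1)$. Each window contains at most $600h$ units of stalled time. ∎

The logarithmic term is smaller if the phase starts with many ready peers. This refinement is needed only for the Poisson case.

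**Lemma IV.6.** If $R=r$ at the start of the phase, then
$$EQ\le C\Big(k+\log\frac{\nu+1}{r+1}\Big).$$

*Proof.* If $k\ge\log\nu$ or $r\le\sqrt\nu$, this follows from Lemma IV.5. So assume $k<\log\nu$ and $r>\sqrt\nu$, and measure time from the start of the phase.

Let $\tau$ be the first complete time or the end of the phase, whichever is earlier. Let $\sigma$ be the minimum of $\tau$ and the first time at which $R<k$. Lemmas IV.3 and IV.5 give $E\tau\le C\log\nu$.

Before $\sigma$ every chunk of $K$ is supplied. With $F=\sum_{j\in K}f_j$, the process $F(t)e^{Q(t)/100-3B(t)}$ is therefore a supermartingale up to $\sigma$. It starts from at most $k^2/(r+1)$, and $F\ge1/(2\nu)$ before $\sigma$. The maximal inequality and the continuity of $Q$ and $B$ give, for $x\ge0$,

$$P\Big(\frac{Q(\sigma)}{100}-3B(\sigma)>\log\frac{2\nu k^2}{r+1}+x\Big)\le e^{-x}.$$

Together with Lemma IV.3, this bounds $EQ(\sigma)$ as required.

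On $\{\sigma<\tau\}$ we have $1/(R(\sigma)+1)\ge1/k$. By (2),

$$P(\sigma<\tau)\le k\Big(\frac1{r+1}+\frac{4E\tau}{\nu}\Big)\le\frac{C\log\nu}{\sqrt\nu}.$$

There is no stalled time after $\tau$. Lemma IV.5, applied at $\sigma$, now gives $E[Q-Q(\sigma)]\le C(\log\nu)^2/\sqrt\nu\le C$. ∎

We now add up the phases. Define
$$g=\log\frac S{\rho+1}\ge0,$$
and write $g_e$ and $S_e$ for the values of $g$ and $S$ just after an event $e$.

**Lemma IV.7.** For any arrivals with $EN<\infty$,

$$E\int_0^\infty n\,dt\le C\,E\sum_{\text{events }e}(k+g_e), \tag{4}$$

and consequently

$$E\int_0^\infty n\,dt\le C\,E\sum_{\text{arrivals }e}(k+\log S_e). \tag{5}$$

*Proof.* We first show that the phase of $e$ spends conditional expected time at most $C(k+g_e)$ in regular states.

Suppose $\nu<\nu_0$. Every peer whose first sample is the seed downloads a chunk, so the download rate is at least $n/S\ge1/2$. The expected length of the phase is then at most $4\nu_0k$.

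Suppose $\nu\ge\nu_0$. At least one type is large. By Lemmas IV.3 and IV.6, the times that are busy or stalled for some large type have expected total length at most $C(k+g_e)$. The remaining times are complete for every large type. There are two cases.

- *Both types are large.* Then $R_1,R_2\ge0.239\nu$ at these times, and the departure rate is at least $c\nu$ by (1). The phase contains at most $\nu$ departures, so these times have expected total length at most $C$.
- *Only one type is large,* say type 1. Then $D\ge0.49\nu$ and $R_1-R_2\ge D-\varepsilon\nu\ge0.48\nu$ at these times. Hence $D(R_1-R_2)/S\ge0.23\nu\ge n/5$, and the state is lopsided.

This proves the bound for one phase.

Next consider a time $t$ at which there are $n\ge1$ peers. At least $n$ events have occurred, since the system started empty. Each of the last $\lceil n/200\rceil$ events has been followed by fewer than $n/200$ events. It therefore left $\nu\ge n/2$ peers, and its phase is still running. So $n(t)$ is at most 200 times the number of phases running at $t$. Integrating over regular times and applying Lemma IV.1 gives (4).

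For (5), note that $g_e\le\log S_e$. Pair each departure that takes the population from $p$ to $p-1$ with the latest earlier arrival that took it from $p-1$ to $p$. This pairing is injective, and the arrival has the larger value of $S_e$. ∎

The main result follows.

**Theorem IV.8.** There is an absolute constant $C$ such that, for every $k\ge2$ and every $(N,b)$-sequence, the quorum protocol started from the empty system has mean sojourn time
$$T\le C(k+\log b).$$

*Proof.* Since $S_e\le N+1$, (5) shows that $T$ is finite. At most $b(T_u+1)$ arrivals occur during the stay of peer $u$, its own included. Hence
$$\sum_{\text{arrivals }e}(S_e-1)\le b\sum_u(T_u+1).$$
Divide (5) by $N$ and apply Jensen's inequality:
$$T\le C\big(k+\log(1+b(T+1))\big)\le C\big(k+\log b+\log(T+2)\big).$$
The term $C\log(T+2)$ is at most $T/2$ plus an absolute constant, so it can be absorbed into the left side. ∎

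## V. Performance

### A. Optimality

**Theorem V.1.** Under any protocol in the model of Section II, even one whose decisions use the whole state, a flash crowd of $b$ peers has
$$T\ge\max\Big\{k,\ \frac{\log b-1}{3}\Big\}.$$

*Proof.* Each peer needs $k$ ticks, so $T\ge k$. Let $H(t)$ count the seed and the peers who have downloaded something by time $t$. An empty peer can download only by sampling one of these nodes. So $H$ increases at rate at most $n\cdot3H/S\le3H$, and $EH(t)\le e^{3t}$. It follows that $En(t)\ge b-e^{3t}$. Integrate over $0\le t\le(\log b)/3$ and divide by $b$. ∎

With Theorem IV.8, the best achievable worst-case mean sojourn time, over sequences with at most $b$ arrivals per unit time, is $\Theta(k+\log b)$.

### B. Poisson arrivals

Under steady demand the logarithmic term disappears. With Poisson arrivals, the types, profiles and marks of the peers, together with the seed's list, form a countable Markov chain. It has finitely many states for each value of $n$. Because the list is part of the state, we do not assume irreducibility.

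**Theorem V.2.** Let peers arrive at Poisson rate $\lambda>0$. From any empty state, the chain almost surely enters a positive recurrent class. In every such class, the stationary mean sojourn time is at most $Ck$, where $C$ depends on neither $\lambda$ nor $k$.

*Proof.* Let $m_t=t^{-1}E\int_0^tn\,ds$, which is finite. Apply (5) with the arrivals switched off after time $t$. By Jensen's inequality,

$$m_t\le C\lambda\big(k+\log(m_t+2)\big). \tag{6}$$

So $m_t$ is bounded, and the time-averaged laws of the chain are tight. Their limit gives no mass to transient or null recurrent states. This proves the first assertion.

Fix a positive recurrent class with stationary law $\pi$. It contains an empty state $x_0$, because all peers present may finish through the seed before the next arrival. Start the chain at $x_0$. Fatou's lemma gives $\pi(n)<\infty$. The law at every time is at most $\pi/\pi(x_0)$, so time-averaged expectations of $\pi$-integrable functions converge to their stationary means.

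By Little's law, the stationary mean sojourn time is $T=\pi(n)/\lambda$, and $T\ge k$. If $\lambda\le1$, then (6) gives $T\le C(k+\log(T+2))$, and the result follows. Assume from now on that $\lambda\ge1$.

Let $d$ be the total departure rate. We have $\pi(d)\le\lambda$, and (1) gives

$$d\le6(\rho+1)=6Se^{-g}. \tag{7}$$

Apply (4) with the arrivals switched off after $t$. Departures after $t$ contribute at most $E[n(t)(k+\log S(t))]$. This is $o(t)$, because $En(t)$ is bounded and $n(t)$ is at most a Poisson variable of mean $\lambda t$. An event raises $g$ by at most $\log2$. Dividing by $t$ and letting $t\to\infty$, we obtain

$$\lambda T\le C\big(\lambda k+\lambda\pi(g)+\pi(dg)\big).$$

By (7), $dg\le ad+6ae^{-a}S$ for every $a\ge1$. Also $\pi(S)\le\lambda(T+1)$. Taking $a$ to be a large absolute constant and absorbing the term in $T$ gives

$$T\le C\big(k+\pi(g)\big). \tag{8}$$

It remains to bound $\pi(g)$. Put
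$$V=\frac1{R_1+1}+\frac1{R_2+1}.$$
Then $g\le\log(S/\lambda)+\log(\lambda V)$. The first term has stationary mean at most $\log(T+1)$.

For the second term, run the stationary chain and let $\sigma$ be the first time at which $V\le48/\lambda$. The number of peers that have not yet ticked is Poisson with mean $\lambda$, so $\pi(1/S)\le1/\lambda$. By (2),

$$E[\lambda V(t);\,\sigma\le t]\le48+6t .$$

Before $\sigma$, (7) gives $d\le12/V\le\lambda/4$. The martingale $n(s)-n(0)-\int_0^s(\lambda-d)$, stopped at $\sigma$, thus has variance at most $5\lambda t/4$ at time $t$. If $\sigma>t$ and $n(t)<\lambda t/2$, its value is below $-\lambda t/4$. The inequalities of Markov and Chebyshev give

$$P(\sigma>t)\le P\big(n(t)\ge\lambda t/2\big)+\frac{20}{\lambda t}\le\frac{2T+20}{t}.$$

For $x\ge T$, choose $t=\sqrt{xT}$. Then

$$\pi(\lambda V>x)\le\frac{48+6t}{x}+\frac{2T+20}{t}\le76\sqrt{T/x}.$$

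Hence $\pi(\log(\lambda V))\le\log T+C$. Now (8) reads $T\le C(k+\log(T+1))$, so $T\le Ck$. ∎

### C. The seed needs memory

Call a protocol *local with a stateless seed* if the seed stores nothing but the file, and each tick reads and changes only the states of the ticking and sampled peers. These states may be arbitrarily large. The rule may be randomized and may depend on $k$, on $N$ and on the time. The common chunk protocol and the rare chunk rule discussed in [1] are of this kind.

**Theorem V.3.** Consider a flash crowd of $N$ peers with $k=\lceil\log N\rceil$. Then $T/(k+\log N)\to\infty$ as $N\to\infty$, uniformly over local protocols with a stateless seed.

The proof goes round by round, like lower bounds for parallel load balancing [15].

*Proof.* Call a chunk *unreleased* if no peer has downloaded it. Nobody leaves while some chunk is unreleased, so in studying this period we may keep the population fixed at $N$. Divide time into blocks of length $\theta=(\log N)/24$. Fix $\alpha>0$, and suppose that a block starts with a set $W$ of at least $\alpha k$ unreleased chunks.

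A *seed tick* is a tick whose samples include the seed. Seed ticks form a Poisson process of rate at most 3, independent of the other ticks. Run a shadow system through the block, from the same state, in which seed ticks are ignored. Label each seed tick with the chunk, if any, that it would have downloaded given the shadow states. Conditionally on the shadow system, the label counts of the different chunks are independent Poisson variables. Their means add up to at most $3\theta\le k/8$.

At least half of the chunks in $W$ therefore have mean at most $1/\alpha$. With probability tending to 1, at least $\alpha'k$ of them receive no label, where $\alpha'=\alpha e^{-1/\alpha}/4$.

We compare this with the real system. A peer becomes *touched* when, during the block, it takes part in a tick with the seed or with a touched peer. Untouched peers have the same state in both systems. A node takes part in ticks at rate at most 4, and a tick touches at most three new peers. So the expected number of touched peers is at most $e^{12\theta}=\sqrt N$.

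A given peer takes part in seed ticks at rate at most $9/N$. The probability that some seed tick involves an already touched peer is thus at most $9\theta/\sqrt N$, which tends to 0. If none does, the real downloads at seed ticks are exactly the labels.

Hence, with probability tending to 1, at least $\alpha'k$ chunks are still unreleased at the end of the block. Start from $\alpha=1$ and repeat. For every fixed $\ell$, with probability tending to 1 nobody has left by time $\ell\theta$. ∎

## VI. Conclusions

A swarm of non-altruistic peers, started from a single seed, can attain the optimal worst-case order of mean delay, $k+\log b$, with no statistical assumption on its arrivals. The same protocol attains the optimal order $k$ under Poisson arrivals at every rate. It uses three random samples per tick and no global chunk counts. It also uses memory at the seed, which a local protocol cannot do without if it is to meet the first bound.

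The constants in our proofs are large, and we have not tried to optimize them. The guarantee concerns the average peer; we do not bound the delay of the slowest one. The adversary controls arrivals only, and peers neither abandon the download nor deviate from the protocol. The sharp constants and the delay of the slowest peer remain open.
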